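# Cross-validating the Wilcoxon lasso: lower bounds and a conjecture of Johnson and Peng

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson and Peng tuned penalized rank regression by a generalized cross-validation statistic built on Jaeckel's dispersion. They conjectured that it has advantages over a statistic built on absolute deviations when the errors are asymmetric. This note settles the question for the lasso with Wilcoxon scores and well-conditioned Gaussian predictors, when $d\to\infty$ and $d=o(n)$. The errors have a finite mean and a square-integrable density that is continuous and positive at the median.

Up to $o_p(d/n)$, each statistic minimizes the model error plus an explicit surcharge per selected variable, and the smaller surcharge wins whatever the coefficients. The dispersion wins for every log-convex density but loses for some skewed Laplace densities. With independent predictors, its worst-case model error is at least $3\pi^2/8-2\approx1.70$ times the best on the lasso path, for every admissible density. No product of the dispersion and a nondecreasing function of model size keeps this ratio bounded over densities, whereas an additive criterion attains ratio one.

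KEY WORDS: Generalized cross-validation; Jaeckel's dispersion; Lasso; Model error; Skewed errors.

AMS SUBJECT CLASSIFICATION: 62J07; 62G30; 62G35.

## 1 Introduction

Penalized rank regression selects variables in the presence of heavy-tailed errors, but it needs a tuning parameter. Take the linear model

$$y_i=\boldsymbol\beta_0'\mathbf x_i+\varepsilon_i,\qquad \mathbf x_i\in\mathbb R^d,\quad i=1,\dots,n,$$

with design matrix $\mathbf X$ and residuals $r_i=y_i-\boldsymbol\beta'\mathbf x_i$. With Wilcoxon scores, Jaeckel's [1] dispersion is

$$D_n(\boldsymbol\beta)=\sum_i\Big\{\frac{\operatorname{rank}(r_i)}{n+1}-\frac12\Big\}r_i=\frac1{2(n+1)}\sum_{i<j}|r_i-r_j|.$$

The Wilcoxon lasso of Johnson and Peng [2] minimizes $D_n(\boldsymbol\beta)+n\lambda\|\boldsymbol\beta\|_1$. Let $\mathcal B$ be the set of all its solutions for $\lambda\ge0$, and let $e(\boldsymbol\beta)$ count nonzero coefficients. Section 3 of [2] describes two generalized cross-validation (GCV) statistics for choosing a member of $\mathcal B$:

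$$\mathrm{GCV}_D=\frac{D_n(\boldsymbol\beta)/n}{\{1-e(\boldsymbol\beta)/n\}^2},\qquad \mathrm{GCV}_A=\frac{A_n(\boldsymbol\beta)/n}{\{1-e(\boldsymbol\beta)/n\}^2},\qquad A_n(\boldsymbol\beta)=\min_\alpha\sum_i|r_i-\alpha|. \tag{1}$$

Johnson and Peng recommend the first. They report that the two behave alike under symmetric errors, and conjecture an advantage for the first under asymmetry. Their theorems do not cover either rule. We read "advantage" in terms of their own measure of performance, the model error

$$\mathrm{ME}(\boldsymbol\beta)=(\boldsymbol\beta-\boldsymbol\beta_0)'E(\mathbf x_1\mathbf x_1')(\boldsymbol\beta-\boldsymbol\beta_0).$$

For least squares, the efficiency of GCV and the cost of overcharging for parameters are well understood [3–5]. Akaike-type corrections for robust losses appear in [6], and tuning criteria for penalized M-estimators in [7]. Rank methods have been tuned by a Bayesian information criterion [8] and by simulation [9, 10]. We know of no earlier analysis of the conjecture, or of the model error of either rule in (1).

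In this note, we reduce the comparison of the two rules to two functionals of the error density, and we prove inequalities between them. We also bound from below the loss of the recommended rule and of a whole class of modifications. The proofs adapt the degrees-of-freedom identity for the lasso [11], the use of subgradients to count its nonzero coefficients [12], and the convexity lemma [13].

Section 2 states the results, Section 3 gives an efficient criterion, and Section 4 evaluates examples. Proofs are in the Appendices.

## 2 Main results

The coefficient vector $\boldsymbol\beta_0$ is arbitrary and may depend on $n$. We use three conditions.

- **(C1)** The $\mathbf x_i$ are independent $N(0,\boldsymbol\Sigma)$, with the eigenvalues of $\boldsymbol\Sigma$ bounded away from $0$ and $\infty$. Also $d\to\infty$ and $d/n\to0$.
- **(C2)** The errors are independent and identically distributed, and independent of the predictors. Their distribution $F$ has a square-integrable density $f$ that is continuous and positive at the median $m$.
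- **(C3)** $E|\varepsilon_1|<\infty$.

Put $\tau=1/\int f^2$, $\sigma^2=\tau^2/12$, $G=E|\varepsilon_1-\varepsilon_2|$ and $\mu=E|\varepsilon_1-m|$. Define

$$K_D=\frac{12G}{\tau}-2,\qquad K_A=\frac{1}{\tau f(m)}\Big(\frac{24\mu}{\tau}-3\Big). \tag{2}$$

Both constants are free of location and scale, and both are positive by Theorem 2.3(a). Let $\widehat{\boldsymbol\beta}_D$ and $\widehat{\boldsymbol\beta}_A$ be any minimizers over $\mathcal B$ of the statistics in (1).

THEOREM 2.1 *Assume (C1)–(C3).*

*(a) For $T=D$ and $T=A$,*

$$\mathrm{ME}(\widehat{\boldsymbol\beta}_T)+K_T\frac{\sigma^2}{n}e(\widehat{\boldsymbol\beta}_T)=\inf_{\boldsymbol\beta\in\mathcal B}\Big\{\mathrm{ME}(\boldsymbol\beta)+K_T\frac{\sigma^2}{n}e(\boldsymbol\beta)\Big\}+o_p(d/n).$$

*(b) If $K_D<K_A$, then for every sequence $\boldsymbol\beta_0$,*

$$\mathrm{ME}(\widehat{\boldsymbol\beta}_D)\le \mathrm{ME}(\widehat{\boldsymbol\beta}_A)+o_p(d/n).$$

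*When $\boldsymbol\Sigma=\mathbf I$, there are also a sequence $\boldsymbol\beta_0$ and a constant $c>0$ such that $\mathrm{ME}(\widehat{\boldsymbol\beta}_D)\le\mathrm{ME}(\widehat{\boldsymbol\beta}_A)-cd/n$ with probability tending to one. If $K_A<K_D$, both statements hold with $D$ and $A$ exchanged.*

*Remark 1.* In [2], $e$ is a trace formula involving a small smoothing constant. When that constant is sent to zero, the trace differs from our count by $o_p(d)$, uniformly over the fits that can be selected (Appendix A). Either definition may therefore be used.

To measure what a tuning rule loses, take $\boldsymbol\Sigma=\mathbf I$. Define its *worst-case ratio* $W$ as the infimum of the constants $M$ such that, for every sequence $\boldsymbol\beta_0$, the selected fit satisfies

$$\mathrm{ME}(\widehat{\boldsymbol\beta})\le M\inf_{\boldsymbol\beta\in\mathcal B}\mathrm{ME}(\boldsymbol\beta)+o_p(d/n).$$

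THEOREM 2.2 *Assume (C1) with $\boldsymbol\Sigma=\mathbf I$, and consider densities satisfying (C2)–(C3).*

*(a) $K_D\le W_D\le K_D+1$ and $K_A\le W_A\le K_A+1$.*

*(b) Let $\gamma_n$ be any nonrandom, positive, nondecreasing functions. Let $W_\gamma(f)$ be the worst-case ratio of the rule that minimizes $D_n(\boldsymbol\beta)\gamma_n\{e(\boldsymbol\beta)\}$ over $\mathcal B$. If $W_\gamma(f_0)<\infty$ for one density $f_0$, then for every $f$,*

$$W_\gamma(f)\ge0.32\,\frac{K_D(f)+2}{K_D(f_0)+2}-\frac23 .$$

*In particular, $\sup_fW_\gamma(f)=\infty$ for every choice of $\gamma_n$.*

Part (b) covers GCV with any positive exponent and the logarithmic forms of the Akaike and Bayesian criteria. The next theorem compares the two constants.

THEOREM 2.3 *Consider densities satisfying (C2)–(C3).*

*(a) $K_A>0$ and $K_D\ge3\pi^2/8-2$. Equality holds for $f(x)=\frac12\cos x$, $|x|\le\pi/2$.*

*(b) If $f(m)\le\int f^2$, then $K_A\ge K_D+\frac12$. This applies whenever $f$ is supported on an interval and is log-convex there.*

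*(c) If $f$ is symmetric and unimodal, then $K_A\le K_D+1$. Equality holds for the uniform density.*

*(d) The ratio $K_A/(K_D+1)$ is unbounded over gamma densities. The ratio $K_D/(K_A+1)$ is unbounded over symmetric unimodal densities, and also over asymmetric unimodal densities.*

*Remark 2.* Together, these theorems answer the conjecture in the present setting.

- The dispersion is the better rule for every log-convex density. This includes Pareto laws with finite mean, and gamma and Weibull laws with shape in $(1/2,1]$.
- Among unimodal laws, a large worst-case advantage requires asymmetry. Under symmetry $W_A\le W_D+2$, while $W_A/W_D$ is unbounded over gamma laws.
- Asymmetry is not sufficient, since $W_D/W_A$ is also unbounded over asymmetric unimodal laws.

*Remark 3.* If (C3) fails, as it does for Cauchy errors, then $W_D=W_A=\infty$ (Appendix B).

## 3 Implementation

The loss in Theorem 2.2 comes from the tuning statistic and can be removed. Let $\tilde{\boldsymbol\beta}$ minimize $D_n$, put $\mathbf h_0=(\sqrt{d/n},0,\dots,0)'$, and set

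$$\hat\tau=\frac{\|\mathbf X\mathbf h_0\|^2}{2\{D_n(\tilde{\boldsymbol\beta}+\mathbf h_0)-D_n(\tilde{\boldsymbol\beta})\}}.$$

Let $\widehat{\boldsymbol\beta}_C$ minimize $D_n(\boldsymbol\beta)+\hat\tau e(\boldsymbol\beta)/12$ over $\mathcal B$. This is the rank version of the Akaike-type correction in [6]. Any other consistent estimator of $\tau$ would serve.

THEOREM 3.1 *Under (C1) and (C2), with no moment condition,*

$$\mathrm{ME}(\widehat{\boldsymbol\beta}_C)=\inf_{\boldsymbol\beta\in\mathcal B}\mathrm{ME}(\boldsymbol\beta)+o_p(d/n).$$

With independent predictors, the largest factor by which better tuning can reduce the model error of the rule recommended in [2] therefore lies between $K_D$ and $K_D+1$.

## 4 Examples

Table 1 evaluates (2). The skewed Laplace density there equals $e^{x}/3$ for $x<0$ and $e^{-x/2}/3$ for $x\ge0$. For it, $\tau=6$, $G=7/3$, $m=2\log(4/3)$, $f(m)=1/4$ and $\mu=1+m$.

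Table 1. Surcharges of the two statistics.

| Errors | $K_D$ | $K_A$ | Better rule |
|---|---|---|---|
| normal | $12/\pi-2\approx1.82$ | $12/\pi-3/\sqrt2\approx1.70$ | $A$ |
| Laplace | $5/2$ | $3/2$ | $A$ |
| uniform | $2$ | $3$ | $D$ |
| exponential | $4$ | $12\log2-3\approx5.32$ | $D$ |
| skewed Laplace | $8/3$ | $\frac23\{1+8\log(4/3)\}\approx2.20$ | $A$ |

The near tie at the normal law agrees with the experience reported in [2]. The last row is an explicit asymmetric law for which the dispersion is never better, up to $o_p(d/n)$, and is sometimes strictly worse.

## 5 Remarks

In both statistics, the average loss stands in for a scale that should be $\tau$. The average loss responds to the tails of $f$, whereas $\tau$ does not. For this reason, no multiplier of the dispersion suits all error laws.

The comparisons are informative when the best model error is of order $d/n$. They do not separate the rules for signals so sparse that both model errors are $o_p(d/n)$. They also use the fact that the degrees of freedom of the lasso equal its expected size. We make no claim about the other penalties in [2].

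## Appendix A: Proof of Theorem 2.1

We rescale by setting

$$\mathbf b=\sqrt n\boldsymbol\beta/\sigma,\qquad\boldsymbol\theta=\sqrt n\boldsymbol\beta_0/\sigma,\qquad\mathbf u=\mathbf b-\boldsymbol\theta,\qquad R=\mathbf u'\boldsymbol\Sigma\mathbf u=n\,\mathrm{ME}/\sigma^2 .$$

Let $U_M=\{\mathbf u:\|\mathbf u\|\le M\sqrt d\}$. The letters $c$ and $C$ denote positive constants.

Put $a_i=\operatorname{rank}(\varepsilon_i)/(n+1)-1/2$, $s_i=\operatorname{sgn}(\varepsilon_i-m)$ and $\mathbf g=\mathbf X'\mathbf a/\|\mathbf a\|$. Then $\|\mathbf a\|^2/n\to1/12$. Condition on the errors and resolve $\mathbf s$ along $\mathbf a$ and its orthogonal complement. This gives

$$n^{-1/2}\mathbf X'\mathbf s=\rho_n\mathbf g+(1-\rho_n^2)^{1/2}\tilde{\mathbf g},$$

where $\mathbf g$ and $\tilde{\mathbf g}$ are independent $N(0,\boldsymbol\Sigma)$ vectors and $\rho_n\to_p\sqrt{12}\,E|F(\varepsilon_1)-1/2|=\sqrt3/2$.

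LEMMA A.1 *Under (C1) and (C2), uniformly on each $U_M$,*

$$D_n(\boldsymbol\beta)-D_n(\boldsymbol\beta_0)=\frac{\tau}{24}(R-2\mathbf g'\mathbf u)+o_p(d), \tag{A1}$$

$$A_n(\boldsymbol\beta)-A_n(\boldsymbol\beta_0)=f(m)\sigma^2R-\frac\sigma2(\sqrt3\,\mathbf g+\tilde{\mathbf g})'\mathbf u+o_p(d). \tag{A2}$$

*Proof.* Let $k(z,t)=|z-t|-|z|+t\operatorname{sgn}z$. This function is convex in $t$, and $0\le k\le2|t|\,1\{|z|\le|t|\}$. With $\mathbf h=\boldsymbol\beta-\boldsymbol\beta_0=\sigma\mathbf u/\sqrt n$, define

$$\Delta(\mathbf u)=D_n(\boldsymbol\beta)-D_n(\boldsymbol\beta_0)+\mathbf h'\mathbf X'\mathbf a=\frac1{2(n+1)}\sum_{i<j}k\{\varepsilon_i-\varepsilon_j,\mathbf h'(\mathbf x_i-\mathbf x_j)\}.$$

The density of $\varepsilon_1-\varepsilon_2$ is continuous and has its maximum $1/\tau$ at zero. Hence $Ek(\varepsilon_1-\varepsilon_2,t)$ is at most $t^2/\tau$, and is asymptotic to $t^2/\tau$ as $t\to0$. Since $\|\mathbf h\|^2=O(d/n)\to0$, it follows that $E\Delta=\tau R/24+o(d)$ uniformly on $U_{M+1}$.

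Let $\xi$ be one summand. For fixed real $t$, dominated convergence gives

$$\log Ee^{t(\xi-E\xi)}\le\tfrac12t^2E(\xi^2e^{|t|\xi})=o(\|\mathbf h\|^2).$$

A U-statistic of order two is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent terms [14]. Jensen's inequality therefore gives $\log Ee^{t(\Delta-E\Delta)}=o(d)$. So for every fixed $t>0$ and $\eta\in(0,1/10)$,

$$P(|\Delta-E\Delta|>\eta d)\le2e^{-t\eta d+o(d)}.$$

An $\eta\sqrt d$-net of $U_{M+1}$ needs only $e^{C_\eta d}$ points. Taking $t$ large, we find that $|\Delta-\tau R/24|\le2\eta d$ on the whole net, with probability tending to one.

Every $\mathbf u\in U_{M+1/2}$ lies in the convex hull of the net points within $3\eta\sqrt d$ of it. Otherwise some unit vector $\mathbf z$ would satisfy $\mathbf z'(\mathbf p-\mathbf u)<0$ for all those points $\mathbf p$, and the net point nearest to $\mathbf u+2\eta\sqrt d\,\mathbf z$ would contradict this. By convexity, $\Delta\le\tau R/24+C\eta d$ on $U_{M+1/2}$.

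For $\mathbf u\in U_M$ and its nearest net point $\mathbf p$, the inequality $\Delta(\mathbf u)\ge2\Delta(\mathbf p)-\Delta(2\mathbf p-\mathbf u)$ gives the matching lower bound. Letting $\eta\downarrow0$ proves (A1).

Now apply the same argument, jointly in $(\alpha,\mathbf h)$, to $\sum_ik(\varepsilon_i-m,\alpha+\mathbf h'\mathbf x_i)$. Here $Ek(\varepsilon_1-m,t)\le Ct^2$ and $Ek(\varepsilon_1-m,t)\sim f(m)t^2$ as $t\to0$. Uniformly for $\mathbf u\in U_M$ and $|\alpha|\le\sqrt{d/n}$, we obtain

$$\sum_i|r_i-m-\alpha|=\sum_i|\varepsilon_i-m|-\alpha\sum_is_i-\mathbf h'\mathbf X'\mathbf s+nf(m)(\alpha^2+\mathbf h'\boldsymbol\Sigma\mathbf h)+o_p(d).$$

Since $\sum_i s_i=O_p(\sqrt n)$, convexity places the minimizing $\alpha$ in this range. The minimum then differs from the value at $\alpha=0$ by $o_p(d)$, which proves (A2). ∎

Put $\ell=\sqrt{12n}\,\lambda$. The Wilcoxon lasso minimizes $\Lambda_n+\ell\|\mathbf b\|_1$, where

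$$\Lambda_n=(12/\tau)\{D_n(\boldsymbol\beta)-D_n(\boldsymbol\beta_0)\}.$$

By (A1), $\Lambda_n$ is within $o_p(d)$ of $\Lambda=R/2-\mathbf g'\mathbf u$ on each $U_M$.

Let $\mathbf b^*=\mathbf b^*(\ell,\mathbf g)$ minimize $\Lambda+\ell\|\mathbf b\|_1$, and put

$$\mathbf u^*=\mathbf b^*-\boldsymbol\theta,\qquad\mathbf w^*=\mathbf g-\boldsymbol\Sigma\mathbf u^*,\qquad\mathbf v^*=\mathbf b^*+\mathbf w^*.$$

Since $\mathbf w^*\in\ell\,\partial\|\mathbf b^*\|_1$, the vector $\mathbf b^*$ is $\mathbf v^*$ soft-thresholded at $\ell$. By strong convexity, all these vectors are $C$-Lipschitz in $\mathbf g$ and $C\sqrt d$-Lipschitz in $\ell$.

Write $R^*$ and $e^*$ for the values of $R$ and $e$ at $\mathbf b^*$, and $\bar R(\ell)$ and $\bar e(\ell)$ for their means. Let $N_\eta$ count the indices $j$ with $\big||v_j^*|-\ell\big|\le\eta$.

LEMMA A.2 *Fix $M$ and $\eta>0$. Uniformly over those $\ell$ with $\mathbf u^*(\ell,\mathbf 0)\in U_M$,*

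$$R^*=\bar R+o_p(d),\qquad e^*=\bar e+o_p(d),\qquad\mathbf g'\mathbf u^*=\bar e+o_p(d),\qquad\tilde{\mathbf g}'\mathbf u^*=o_p(d),$$

*and $N_\eta\le C\eta d+o_p(d)$, with $C$ free of $\eta$.*

*Proof.* We first compute means. Independence gives $E\tilde{\mathbf g}'\mathbf u^*=0$. For almost every $\mathbf g$, the Jacobian of $\mathbf b^*$ is the inverse of the active block of $\boldsymbol\Sigma$, padded with zeros. Stein's identity then gives $E\mathbf g'\mathbf u^*=\bar e$, as in [11].

Next fix $j$ and condition on the coordinates of $\mathbf g$ other than $g_j$. Minimizing over the other coefficients shows that $b_j^*$ minimizes $\psi(t)-g_jt+\ell|t|$ for a convex function $\psi$. The function $\psi(t)-\Sigma_{jj}t^2/2$ is a minimum of affine functions and so is concave. Hence $\psi'$ exists and is $\Sigma_{jj}$-Lipschitz.

The relation $g_j=w_j^*+\psi'(b_j^*)$ now expresses $g_j$ as a $(1+\Sigma_{jj})$-Lipschitz function of $v_j^*$. The conditional density of $g_j$ is bounded, so

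$$P\big(\big||v_j^*|-\ell\big|\le\eta\big)\le C\eta. \tag{A3}$$

It remains to prove uniform concentration. Outside an event of probability $e^{-d}$, we have $\|\mathbf w^*\|\le C\sqrt d$ for all the $\ell$ considered. If $\ell>2C\sqrt d$, then $\mathbf b^*=\mathbf 0$, $\|\boldsymbol\theta\|=O(\sqrt d)$ and $N_\eta=0$, so the claims are immediate.

Cover the remaining values of $\ell$ by a $\delta$-net with $O(\sqrt d/\delta)$ points. For a fixed Lipschitz function $\chi$, consider the four quantities

$$R^*,\qquad\mathbf g'\mathbf u^*,\qquad\tilde{\mathbf g}'\mathbf u^*,\qquad\sum_j\chi(|v_j^*|-\ell).$$

Their gradients in $(\mathbf g,\tilde{\mathbf g})$ have norm $O(\sqrt d+\|\mathbf g\|+\|\tilde{\mathbf g}\|)$. The Gaussian Poincaré inequality therefore bounds their variances by $O(d)$. By Chebyshev's inequality and a union bound, they are within $o_p(d)$ of their means on the net.

Moving $\ell$ by $\delta$ changes each quantity, and its mean, by $O_p(\delta d)$. Letting $\delta\downarrow0$ gives uniformity in $\ell$. Finally, sandwich the indicators of $(0,\infty)$ and $[-\eta,\eta]$ between Lipschitz functions and apply (A3). ∎

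LEMMA A.3 *Under (C1) and (C2), uniformly over all $\ell$ and all Wilcoxon lasso solutions at $\ell$ with $\mathbf u\in U_M$,*

$$R=\bar R(\ell)+o_p(d),\qquad e=\bar e(\ell)+o_p(d),\qquad\mathbf g'\mathbf u=e+o_p(d),\qquad\tilde{\mathbf g}'\mathbf u=o_p(d).$$

*If $\bar R(\ell_n)=O(d)$, then there is an $M$ such that, with probability tending to one, all solutions at $\ell_n$ lie in $U_M$.*

*Proof.* A solution $\mathbf b$ comes with a vector $\mathbf w\in\ell\,\partial\|\mathbf b\|_1$ such that $-\mathbf w\in\partial\Lambda_n(\mathbf b)$. For unit vectors $\mathbf z$ and $t=\eta\sqrt d$,

$$-t\,\mathbf w'\mathbf z\le\Lambda_n(\mathbf b+t\mathbf z)-\Lambda_n(\mathbf b)\le t\,\nabla\Lambda(\mathbf b)'\mathbf z+Ct^2+o_p(d).$$

As $\eta$ is arbitrary, $\|\mathbf w+\nabla\Lambda(\mathbf b)\|=o_p(\sqrt d)$. Thus $\mathbf w-\mathbf w^*$ is within $o_p(\sqrt d)$ of $-\boldsymbol\Sigma(\mathbf b-\mathbf b^*)$. Monotonicity of the subdifferential gives $(\mathbf w-\mathbf w^*)'(\mathbf b-\mathbf b^*)\ge0$. Together these imply

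$$\|\mathbf b-\mathbf b^*\|+\|\mathbf w-\mathbf w^*\|=o_p(\sqrt d).$$

In particular, Lemma A.2 applies to $\ell$ with a larger $M$. With $\mathbf v=\mathbf b+\mathbf w$, we have $b_j\ne0$ exactly when $|v_j|>\ell$. Hence

$$|e-e^*|\le N_\eta+\|\mathbf v-\mathbf v^*\|^2/\eta^2,$$

and the four approximations follow.

If $\bar R(\ell_n)=O(d)$, then for some $M$ we have $\mathbf u^*\in U_{M-1}$ with probability tending to one. On the sphere of radius $\sqrt d$ about $\mathbf b^*$, the function $\Lambda+\ell_n\|\cdot\|_1$ exceeds its minimum by at least $cd$. By (A1) and convexity, every solution lies inside that sphere. ∎

Taking $\ell=0$ shows that the unpenalized fit has $R=d+o_p(d)$.

*Proof of Remark 1.* For a fit with support $J$, the trace in question is

$$\operatorname{tr}\big[\mathbf X_J\{\mathbf X_J'\mathbf X_J+\operatorname{diag}(\lambda/|\beta_j|)\}^{-1}\mathbf X_J'\big].$$

With probability tending to one, $\mathbf X'\mathbf X\succeq cn\mathbf I$. The trace then falls short of $e$ by at most $\sum_{j\in J}\min\{1,C\ell/(n|b_j|)\}$. If $J$ is nonempty and $\mathbf u\in U_M$, then $\ell\le\|\mathbf w\|=O_p(\sqrt d)$. Separating the terms with $|b_j|\le\eta$ bounds the shortfall by $N_{2\eta}+o_p(d)$, for every $\eta>0$. ∎

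*Proof of part (a).* By (C3), $D_n(\boldsymbol\beta_0)/n\to_pG/4$ and $A_n(\boldsymbol\beta_0)/n\to_p\mu$. Also $(1-e/n)^{-2}=1+2e/n+o(d/n)$. Lemmas A.1 and A.3 give, uniformly over fits in $U_M$,

$$n\,\mathrm{GCV}_D-D_n(\boldsymbol\beta_0)=\frac\tau{24}(R-2e)+\frac G2e+o_p(d)=\frac\tau{24}(R+K_De)+o_p(d),$$

$$n\,\mathrm{GCV}_A-A_n(\boldsymbol\beta_0)=f(m)\sigma^2R-\frac\tau4e+2\mu e+o_p(d)=f(m)\sigma^2(R+K_Ae)+o_p(d).$$

At the unpenalized fit, both left sides are at most $Cd$ with probability tending to one. On the boundary of $U_M$, each loss exceeds its value at $\boldsymbol\beta_0$ by at least $(cM^2-CM)d$. For large $M$, convexity extends this bound to the exterior of $U_M$. Since $n\,\mathrm{GCV}$ is at least the loss, both selected fits lie in a fixed $U_M$ with probability tending to one.

The infimum of $R+K_Te$ may be restricted to such a ball as well, because it is at most $(1+K_T)d+o_p(d)$. This proves part (a).

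*Proof of part (b).* Label the rules so that $K_1<K_2$. Part (a) gives

$$R_1+K_1e_1\le R_2+K_1e_2+o_p(d),\qquad R_2+K_2e_2\le R_1+K_2e_1+o_p(d).$$

Multiplying the first by $K_2$, the second by $K_1$, and adding, we get $R_1\le R_2+o_p(d)$.

For strictness, take $\boldsymbol\Sigma=\mathbf I$ and $\theta_j=t$ for all $j$. Let $B$ be $t+Z$ soft-thresholded at $\ell$, where $Z\sim N(0,1)$. Then

$$\bar R(\ell)=t^2d-H(t,\ell)\,\bar e(\ell),\qquad H(t,\ell)=E(2tB-B^2\mid B\ne0).$$

The first two absolute moments of the normal overshoot tend to zero as $\ell\to\infty$, locally uniformly in $t$. So $H$ extends continuously by zero to $\ell=\infty$, and $H^*(t)=\max_\ell H(t,\ell)$ is continuous. Since $H^*(0)=0$ and $H^*(t)\ge t^2-1$, we can choose $t$ with $K_1<H^*(t)<K_2$.

For rule 2, Lemma A.3 gives

$$R_2+K_2e_2\ge t^2d+\{K_2-H^*(t)\}e_2-o_p(d).$$

Comparison with the zero fit forces $e_2=o_p(d)$, whence $R_2\ge t^2(d-e_2)=t^2d-o_p(d)$. For rule 1, compare with a fixed $\ell$ such that $H(t,\ell)>K_1$. This gives $R_1\le(t^2-c)d+o_p(d)$. ∎

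## Appendix B: Proofs of Theorems 2.2 and 3.1

*Proof of Theorem 2.2(a).* Let $K$ be either constant, and take $\theta_j=t$ for all $j$, with $t^2<K$. Every fit has $R\ge t^2(d-e)$, and hence $R+Ke\ge t^2d+(K-t^2)e$. By comparison with the zero fit, the selected fit has $e=o_p(d)$, and so $R\ge t^2d-o_p(d)$. The unpenalized fit has $R=d+o_p(d)$. Thus $W\ge t^2$, and letting $t^2\uparrow K$ gives $W\ge K$.

For the upper bound, let $\boldsymbol\theta$ be arbitrary. Let $B_j$ be $Y_j=\theta_j+g_j$ soft-thresholded at $\ell$. We have

$$\bar R'(\ell)=-2\sum_jE\{(B_j-\theta_j)\operatorname{sgn}B_j\}.$$

Write $(B_j-\theta_j)^2=(B_j-\theta_j)g_j-(B_j-\theta_j)(Y_j-B_j)$ and apply Stein's identity to get

$$\bar R(\ell)=\bar e(\ell)+\tfrac12\ell\bar R'(\ell)+\sum_j\theta_jE(Y_j;|Y_j|\le\ell).$$

Each term of the last sum is nonnegative. Therefore $\bar e(\ell^*)\le\bar R(\ell^*)$ at a minimizer $\ell^*\in[0,\infty]$ of $\bar R$, where $\ell^*=\infty$ denotes the zero fit.

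Since $\bar R(\ell^*)\le d$, Theorem 2.1(a) and Lemma A.3 bound the selected $R$ by $(1+K)\bar R(\ell^*)+o_p(d)$. Lemma A.3 also gives $\inf_{\mathcal B}R\ge\bar R(\ell^*)-o_p(d)$. Hence $W\le K+1$. ∎

*Proof of Theorem 2.2(b).* Put $\kappa=(K_D+2)/2=6G/\tau$, and let $\kappa_0$ be its value at $f_0$. By (A1), uniformly on $U_M$,

$$\log D_n(\boldsymbol\beta)=\log D_n(\boldsymbol\beta_0)+\frac{R-2\mathbf g'\mathbf u}{\kappa n}+o_p(d/n). \tag{B1}$$

First take the density $f_0$ and $\boldsymbol\beta_0=\mathbf 0$. Because $W_\gamma(f_0)<\infty$, the selected fit has $R=o_p(d)$. A fit at $\ell=1$ has

$$e/d\to_pP(|Z|>1)<\tfrac13,\qquad(R-2\mathbf g'\mathbf u)/d\to_p-E(Z^2-1)_+=-\sqrt{2/\pi}\,\exp(-\tfrac12)<-0.48 .$$

The selected fit scores at least as well as this one, and $\gamma_n$ is nonrandom and nondecreasing. So for large $n$,

$$\log\gamma_n(\lfloor d/3\rfloor)-\log\gamma_n(0)\ge0.48\,d/(\kappa_0n). \tag{B2}$$

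Now take the density $f$ and $\theta_j=t$ for all $j$, with $t^2+1<0.48\,\kappa/\kappa_0$. If no such $t$ exists, the asserted bound is trivial. By (B1), the value of $\log D_n$ at zero exceeds its global minimum by $\{t^2+1+o_p(1)\}d/(\kappa n)$.

By (B2), with probability tending to one, every fit with $e\ge\lfloor d/3\rfloor$ scores worse than the zero fit. The selected fit therefore has $R\ge2t^2d/3$, so $W_\gamma(f)\ge2t^2/3$. Taking the supremum over $t$ proves the bound. The last assertion follows because $K_D$ is unbounded, by Theorem 2.3(d). ∎

*Proof of Remark 3.* Take $\theta_j=t$ for all $j$, and let $L_n$ be either loss. By Lemma A.1 and convexity, $L_n(\mathbf 0)-\min L_n=O_p(d)$. When (C3) fails, $\min L_n/n\to_p\infty$.

The selected fit satisfies $(1+2e/n)\min L_n\le L_n(\mathbf 0)$, so $e=o_p(d)$ and $R\ge t^2d-o_p(d)$. As $t$ is arbitrary, $W=\infty$. ∎

*Proof of Theorem 3.1.* At the unpenalized fit, $\|\nabla\Lambda\|=o_p(\sqrt d)$ by the proof of Lemma A.3. Hence (A1) gives

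$$D_n(\tilde{\boldsymbol\beta}+\mathbf h_0)-D_n(\tilde{\boldsymbol\beta})=d\,\Sigma_{11}/(2\tau)+o_p(d).$$

Also $\|\mathbf X\mathbf h_0\|^2=d\,\Sigma_{11}+o_p(d)$, so $\hat\tau\to_p\tau$. By Lemmas A.1 and A.3, the criterion equals $D_n(\boldsymbol\beta_0)+\tau R/24+o_p(d)$ uniformly over fits in $U_M$. Fits outside a large $U_M$ are excluded as in the proof of Theorem 2.1(a). ∎

## Appendix C: Proof of Theorem 2.3

Let $V=\min(F,1-F)$, $S=\int V^2dx$ and $q=1/\{\tau f(m)\}$. Then

$$\mu=\int V\,dx,\qquad G=2\int F(1-F)\,dx=2(\mu-S).$$

Substituting in (2),

$$K_A-K_D=(q-1)(24\mu/\tau-3)+24S/\tau-1. \tag{C1}$$

For any function $\phi\ge0$ on $[0,1]$, the Cauchy–Schwarz inequality gives

$$\tau^{-1}\int\phi(F)\,dx\ge\Big\{\int_0^1\sqrt{\phi(u)}\,du\Big\}^2.$$

Three choices of $\phi$ yield

$$G/\tau\ge\pi^2/32,\qquad\mu/\tau\ge2/9,\qquad S/\tau\ge1/16.$$

*Part (a).* The first two bounds give the two inequalities. Equality holds in the first when $f$ is proportional to $\sqrt{F(1-F)}$, as it is for the cosine density.

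*Part (b).* The hypothesis says that $q\ge1$, so the displayed identity for $K_A-K_D$ gives $K_A-K_D\ge24/16-1=1/2$.

If $f$ is log-convex, then $f\{F^{-1}(u)\}$ has the nondecreasing right derivative $(\log f)'\{F^{-1}(u)\}$, and so is convex. Jensen's inequality gives $\int f^2=\int_0^1f\{F^{-1}(u)\}\,du\ge f(m)$.

*Part (c).* Put $\omega(u)=f\{F^{-1}(u)\}/f(m)$ and $p=1-q$. On $(0,1/2)$, the function $\omega$ is positive, nondecreasing and at most one, and $\int_0^{1/2}\omega=q/2$. By the identity for $K_A-K_D$, we must show that

$$48q\int_0^{1/2}\frac{u(u-p)}{\omega(u)}\,du\le2-3p. \tag{C2}$$

Suppose first that $p\le2/3$. Monotonicity gives $u\{1-\omega(u)\}\le\int_0^{1/2}(1-\omega)=p/2$. For $u>p$, it follows that

$$\frac{u-p}{\omega(u)}\le\frac{2u(u-p)}{2u-p}\le u-\frac p2 .$$

For $u\le p$, the same bound holds because $\omega\le1$. The left side of the required inequality is thus at most $48q(1/24-p/16)=q(2-3p)\le2-3p$.

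Suppose next that $p>2/3$. Then $p-u\ge p(1-2u)$, and the Cauchy–Schwarz inequality bounds the left side by

$$-96p\Big\{\int_0^{1/2}\sqrt{u(1-2u)}\,du\Big\}^2=-\frac{3\pi^2}{16}p\le-p\le2-3p.$$

For the uniform density, $K_D=2$ and $K_A=3$.

*Part (d).* For the gamma density with shape $a\downarrow1/2$,

$$\frac1\tau=\frac{\Gamma(2a-1)}{2^{2a-1}\Gamma(a)^2}\to\infty,$$

while $G$, $\mu$ and $f(m)$ have finite positive limits. So $K_D$ is of order $\tau^{-1}$ and $K_A$ is of order $\tau^{-2}$.

For the other ratio, let $f$ be the Student density with $\nu>1$ degrees of freedom. For an asymmetric example, replace its left half by that of the centred normal density with the same height at zero. In both cases $f$ is unimodal with mode and median zero, and $K_D(f)\to\infty$ as $\nu\downarrow1$.

Now mix $f$ with the uniform density on $[-\eta^3,\eta^3]$, giving the latter weight $\eta^2$. The mixture is still unimodal with median zero. As $\eta\downarrow0$, its $\tau$, $G$ and $\mu$ converge to those of $f$, while its height at zero tends to infinity. Hence its $K_A$ tends to zero and its $K_D$ tends to $K_D(f)$. ∎
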